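\documentclass{lmcs}

\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Half}{\mathsf{H}}

\begin{document}

\title[The Laws of Energy $\mu$-Calculus]{The Laws of Energy $\mu$-Calculus:
Deciding Equivalence Over Weighted Game Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Energy $\mu$-calculus, due to Amram, Maoz, Pistiner, and Ringert, is a
fixed-point logic whose formulas compute initial credits in weighted game
structures, relative to an upper bound $c$ on the energy level. It has one
modality for each player. Formulas that use both modalities do not obey the
laws of the Boolean $\mu$-calculus.

In this paper, we ask when two closed formulas compute the same energy
function. Over all finite weighted game structures, we prove that this problem
is $\Sigma_2^p$-complete, both for a bound given in binary and for all bounds
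at once. A single bound with polynomially many bits settles the question for
all bounds, and an exponentially large bound may be necessary. We also show
that the least credit that a formula attains in any structure is $\rho c+O(1)$
for a rational $\rho$, where $+\infty$ counts as $c+1$, and that every
rational in the unit interval occurs. In contrast, over structures in which
neither player has a choice, equivalence for all bounds is undecidable.
\end{abstract}

\maketitle

\section{Introduction}

In an \emph{energy game}~\cite{CAHS03,BFLMS08}, a system player must keep a
resource from running out, whatever her environment does. Transitions add to
the resource or consume it, and the amount that can be stored may be limited
by an upper bound $c$. This objective is often combined with an
$\omega$-regular one~\cite{CD12}.

\emph{Energy $\mu$-calculus} was introduced by Amram et al.~\cite{AMPR20} as a
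language of symbolic algorithms for such games. A formula is evaluated over a
weighted game structure (WGS) w.r.t.\ a bound $c$, and assigns each state a
credit in $\{0,\dots,c\}\cup\{+\infty\}$. The logic has a modality $\Diamond$
for the system, a modality $\Box$ for the environment, and a negation that
exchanges them. The work~\cite{AMPR20} proves the De Morgan laws for this
negation. We ask for all the laws of the logic: \emph{when do two formulas
compute the same energy function?}

If both formulas use only $\Diamond$, or both use only $\Box$, the answer is
the Boolean one. Such a formula amounts to its Boolean counterpart, evaluated
over the product of the WGS with the energy levels~\cite[Sect.~3.2]{AMPR20}.
The full logic is different, because $\Diamond$ adds the weight of a transition
to the energy level whereas $\Box$ subtracts it. To illustrate, consider the
operators
\begin{equation}\label{eq:half}
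\Half_0\phi:=\Diamond\top\wedge\Box\phi,\qquad
\Half_1\phi:=\Diamond\phi\wedge\Box\bot .
\end{equation}
The formula $\Half_1\top$ is the conjunction of $\Diamond\top$ with its own
negation. Nevertheless, it attains the credit $\lceil (c+1)/2\rceil$ when
$c\geq1$. The formula $\Half_1^k\top$ is equivalent to $\bot$ exactly for the
bounds $c<2^k-1$. The least credit of $\nu X(\Half_0\Half_1X)$ is about $c/3$.
Thus, although the syntax contains no numbers, the laws of the logic involve
arithmetic and depend on the bound.

\emph{Our contributions are the following.} They concern closed formulas of any
alternation depth. In the first three, formulas are interpreted over all finite
WGSs that contain their variables, with arbitrary integer weights and, as
in~\cite{AMPR20}, possibly with deadlocks.

\begin{enumerate}
\item \textbf{Complexity of equivalence.} Equivalence is $\Sigma_2^p$-complete,
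both w.r.t.\ a bound given in binary and w.r.t.\ all bounds
(Thm.~\ref{thm:complexity}). The hardness already holds for $c=0$, so the
energy levels come at no cost in complexity.

\item \textbf{A sufficient bound for equivalence.} For formulas of total length
$m$ there is a number $B=2^{m^{O(1)}}$ such that equivalence w.r.t.\ any one
bound $c\geq B$ implies equivalence w.r.t.\ every bound. No $B=2^{o(m)}$ has
this property (Thm.~\ref{thm:sufficient}).

\item \textbf{Least credits.} Counting $+\infty$ as $c+1$, the least credit that
a formula attains is $\rho c+O(1)$ for a rational $\rho$. Every rational
between $0$ and $1$ occurs (Thm.~\ref{thm:rational}).

\item \textbf{Undecidability without choices.} Over deterministic WGSs,
equivalence w.r.t.\ all bounds is undecidable, even if one of the two formulas
is $\bot$ (Thm.~\ref{thm:undecidable}).
\end{enumerate}

\noindent Our approach has three steps. First, a formula can force only two of
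its subformulas, one of each modality, through the same transition. The weight
of that transition moves energy from one to the other. This turns the search
for a counterexample into a game with a single counter
(Sect.~\ref{sec:game}). Second, although the counter has exponentially many
values, the player who denies that a counterexample exists has a certificate of
polynomial size (Sect.~\ref{sec:certificates}). Third, the validity of a
certificate depends only on linear inequalities with small coefficients, which
lets us pass from one bound to all bounds (Sect.~\ref{sec:sufficient}).

\subsection{Related Work}

\subsubsection{Energy Games and Quantitative Logics}

The work~\cite{AMPR20} evaluates single-modality formulas over a given
structure, and its sufficient bound depends on the size and the weights of that
structure. Our bound depends only on the formulas. To the best of our
knowledge, equivalence in the full energy $\mu$-calculus has not been studied.

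The quantitative $\mu$-calculus of Fischer et al.~\cite{FGK10} also has dual
modalities that apply a transition's discount in opposite directions. That work
concerns model checking. Larsen et al.~\cite{LMX15} decide satisfiability for
an alternation-free weighted $\mu$-calculus. Their logic is two-valued and
compares resources with explicit constants. Thm.~\ref{thm:undecidable} is in
the spirit of Krob's undecidability theorem for tropical automata~\cite{Kro94}.
In our setting, however, a formula can neither read nor prescribe a weight.

Our game averages a counter, as discrete bidding games do~\cite{DP10}. In
Lem.~\ref{lem:sound}, a player follows an extremal counter value and
accumulates the difference from the actual one. Arguments of this kind appear
in work on energy parity games~\cite{CD12} and discrete bidding
games~\cite{AS22}. Summarizing a path by its least priority, as in
Lem.~\ref{lem:complete}, is familiar from pushdown games~\cite{Wal01}.

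\subsubsection{Monotone Modal Logics}

For $c=0$, the logic is a Boolean monotone $\mu$-calculus, closely related to
Parikh's game logic~\cite{Par85}. Translation into the relational
$\mu$-calculus~\cite{EJ88} decides this case in exponential time. Vardi showed
that in monotone modal logic only pairs of modal formulas
interact~\cite{Var89}. Hausmann and Schr\"oder~\cite{HS20} used this to obtain
satisfiability games with polynomially many positions for one player, and an NP
upper bound for an alternation-free fragment. These are the closest
predecessors of our game, whose Boolean skeleton rests on the same observation.
Our lower bound adapts the hardness proofs for Rabin conditions~\cite{EJ88} and
for conjunctions of two parity conditions~\cite{CHP07}.

\section{Preliminaries}\label{sec:prelim}

For integers $a$ and $b$, we write $[a,b]$ for the set of integers between
them. Given an upper bound $c\in\mathbb N$, we put $M:=c+1$ and
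\emph{represent $+\infty$ by $M$}. Values in $[0,c]$ are called \emph{finite}.
We put $\clip(a):=\max(0,\min(M,a))$.

\subsection{Weighted Game Structures}

A WGS~\cite{AMPR20} has a finite set of Boolean variables, divided into inputs
and outputs. Its \emph{states} are the assignments to these variables. At a
state $s$, the environment's transition relation determines which assignments
$x$ to the input variables are \emph{legal inputs}. The system's transition
relation determines which states $t$ that extend $x$ are \emph{replies} to $x$.
Each such transition has a weight $w(s,t)\in\mathbb Z$. A state may have no
legal input, and an input may have no reply. The winning condition of a WGS
plays no role here. We interpret a formula over every WGS whose variables
include those of the formula.

We will describe WGSs explicitly, by a finite set of nodes. A node has an
assignment to the variables of the formulas at hand and a finite list of
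inputs. An input has a finite list of replies, each consisting of a weight and
a node. To obtain a WGS, declare the formulas' variables to be outputs, name the
inputs by fresh input variables, and name the nodes and replies by fresh output
variables. A state is then a node together with the input and reply by which it
was entered, and it behaves like that node.

\subsection{Energy $\mu$-Calculus}

Formulas are generated by
\[
\psi::=\top\mid\bot\mid v\mid\neg v\mid X\mid\psi\vee\psi\mid\psi\wedge\psi
\mid\Diamond\psi\mid\Box\psi\mid\mu X\psi\mid\nu X\psi .
\]
The first four kinds are \emph{literals}. The value $\sem\psi$ of a formula
maps states to $[0,M]$. A literal has value $0$ where it is true and $M$
elsewhere. Disjunction is $\min$ and conjunction is $\max$. The fixed points
$\mu$ and $\nu$ are obtained by iteration from the constant functions $M$ and
$0$, respectively. The modalities are
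\[
(\Diamond f)(s)=\max_x\min_t
\begin{cases}M&\text{if }f(t)=M,\\ \clip(f(t)-w(s,t))&\text{otherwise,}\end{cases}
\qquad\quad \Box f=M-\Diamond(M-f).
\]
Here $x$ ranges over the legal inputs at $s$ and $t$ over the replies to $x$,
with $\max\emptyset=0$ and $\min\emptyset=M$. This is the semantics
of~\cite[Sect.~3.1]{AMPR20}. As shown there, the De Morgan dual $\neg\psi$ of a
closed formula $\psi$ satisfies $\sem{\neg\psi}=M-\sem\psi$.

\begin{defi}[Equivalence and compatibility]
Two closed formulas are \emph{$c$-equivalent} if, w.r.t.\ $c$, they have the
same value at every state of every WGS. They are \emph{equivalent} if they are
$c$-equivalent for all $c\in\mathbb N$. A pair $(\psi_1,\psi_2)$ of closed
formulas is \emph{$c$-compatible} if $\sem{\psi_1}(s)+\sem{\psi_2}(s)\leq c$
for some state $s$ of some WGS.
\end{defi}

We have $\sem\phi(s)<\sem\psi(s)$ iff $\sem\phi(s)+\sem{\neg\psi}(s)\leq c$.
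Hence, $\phi$ and $\psi$ are $c$-equivalent iff neither $(\phi,\neg\psi)$ nor
$(\psi,\neg\phi)$ is $c$-compatible.

\subsection{Evaluation Games}

For $e\in[0,c]$, the definitions of the modalities give
\begin{align}
(\Diamond f)(s)\leq e&\iff\forall x\,\exists t:\ f(t)\leq\min(c,e+w(s,t)),
\label{eq:dia}\\
(\Box f)(s)\leq e&\iff\exists x\,\forall t:\ f(t)\leq\max(0,e-w(s,t)).
\label{eq:box}
\end{align}

Suppose that the formulas at hand have $m$ subformula occurrences and bind each
relational variable once. Put $d:=2m$. Give each relational variable a
\emph{priority} below $d$, odd for $\mu$ and even for $\nu$, so that outer
variables have smaller priorities than inner ones. All other subformulas have
priority $d$.

The \emph{evaluation game} is played by Verifier and Refuter on positions
$(s,\phi,e)$, where $\phi$ is a subformula and $e\in[0,c]$ is a \emph{level}. At
a literal, Verifier wins iff the literal is true in $s$. Verifier chooses
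disjuncts and Refuter chooses conjuncts. A fixed-point formula is followed by
its body, and a variable by its binder. The modal moves are as follows.
\begin{itemize}
\item At $(s,\Diamond\phi,e)$, Refuter chooses a legal input, and Verifier
chooses a reply $t$ whose weight $w$ satisfies $e+w\geq0$. The play moves to
$(t,\phi,\min(c,e+w))$.
\item At $(s,\Box\phi,e)$, Verifier chooses a legal input, and Refuter chooses
a reply $t$ whose weight $w$ satisfies $e-w\leq c$. The play moves to
$(t,\phi,\max(0,e-w))$.
\end{itemize}
In all our games, a player who cannot move loses. Verifier wins an infinite play
iff the least priority that occurs infinitely often is even.

\begin{lem}\label{lem:eval}
For closed $\psi$, Verifier wins from $(s,\psi,e)$ iff $\sem\psi(s)\leq e$. She
has a positional strategy that wins from all of her winning positions.
\end{lem}
\begin{proof}
The map $f\mapsto\{(s,e)\mid f(s)\leq e\leq c\}$ sends $\min$, $\max$, $M$, and
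$0$ to union, intersection, the empty set, and the full set. By
Eq.~\ref{eq:dia} and Eq.~\ref{eq:box}, it sends $\Diamond$ and $\Box$ to the
predecessor operators of the two modal moves. It therefore commutes with
fixed-point iteration. The claim now follows from the correspondence between the
Boolean $\mu$-calculus and parity games~\cite{EJ91}.
\end{proof}

A \emph{Streett condition} is a conjunction of conditions of the form ``if $A$
occurs infinitely often, then so does $A'$''. We use two standard facts. First,
finite games with a Streett condition are determined. The Streett player wins
with finite memory, and her opponent has one positional strategy that wins from
his entire winning region~\cite{EJ88,Kla94,Zie98}. Second, one can check in
polynomial time whether a graph has an infinite path that satisfies a given
Streett condition~\cite{EL87}.

\section{Compatibility as a Game With One Counter}\label{sec:game}

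This section eliminates the quantification over structures. First,
Sect.~\ref{sec:halving} analyzes the operators of Eq.~\ref{eq:half}, which show
how the modalities interact. Second, Sect.~\ref{sec:gamedef} defines a game that
captures every such interaction. Its correctness is proved in
Appx.~\ref{app:game}.

\subsection{Halving}\label{sec:halving}

For closed $\phi$, let $\lambda_c(\phi)\in[0,M]$ be the least value of $\phi$
w.r.t.\ $c$ at any state of any WGS.

\begin{prop}\label{prop:half}
For closed $\phi$ and $i\in\{0,1\}$,
$\lambda_c(\Half_i\phi)=\lceil(iM+\lambda_c(\phi))/2\rceil$.
\end{prop}
\begin{proof}
Let $\lambda=\lambda_c(\phi)$ and $e\in[0,c]$. We show that
$\lambda_c(\Half_i\phi)\leq e$ iff $2e\geq iM+\lambda$.

Suppose $\sem{\Half_i\phi}(s)\leq e$. Take an input that witnesses
Eq.~\ref{eq:box} and a reply to it that witnesses Eq.~\ref{eq:dia}. Let $w$ be
the weight of that reply. If $i=0$, then $e+w\geq0$ and
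$\max(0,e-w)\geq\lambda$. If $i=1$, then $e+w\geq\lambda$ and $e-w\geq M$. In
both cases $2e\geq iM+\lambda$.

Conversely, suppose $2e\geq iM+\lambda$. Take a state where $\phi$ has value
$\lambda$, and add a new state with a single transition to it. Give this
transition the weight $-e$ if $i=0$, and $e-M$ if $i=1$. By Eq.~\ref{eq:dia} and
Eq.~\ref{eq:box}, $\Half_i\phi$ has value at most $e$ at the new state.
\end{proof}

By induction, $\lambda_c(\Half_1^k\top)=M-\lfloor M/2^k\rfloor$. We obtain:

\begin{cor}\label{cor:exp}
The formula $\Half_1^k\top$ is $c$-equivalent to $\bot$ iff $c<2^k-1$.
\end{cor}

\subsection{The Compatibility Game}\label{sec:gamedef}

Fix closed formulas $\psi_1$ and $\psi_2$. From now on, subformulas are those of
$\Diamond\psi_1$ and $\Box\psi_2$.

We first describe the part of an evaluation play that stays in one state. A
\emph{resolution} $r$ selects one disjunct of each disjunction. It defines a
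graph on the subformulas, with edges from a conjunction to both conjuncts, from
a disjunction to the selected disjunct, from a fixed-point formula to its body,
and from a variable to its binder. Literals and modal formulas are sinks.

Let $\alpha$ be an assignment to the Boolean variables. We call $r$ \emph{sound}
for $(\phi,\alpha)$ if every literal reachable from $\phi$ is true under
$\alpha$, and every cycle reachable from $\phi$ has an even least priority. An
\emph{exit} of $(\phi,r)$ is a pair $(\xi,p)$ such that $\xi$ is a modal formula
and some walk from $\phi$ to $\xi$ has least priority $p$. Soundness and the set
of exits are computable in polynomial time.

A \emph{shape} is a tuple $q=(\xi_1,\xi_2,u_1,u_2)$, where $u_1,u_2\in[0,d]$,
one of $\xi_1,\xi_2$ has the form $\Diamond\phi$, and the other has the form
$\Box\phi$. We refer to the indices $1$ and $2$ as \emph{threads}, and also name
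them $\Diamond$ and $\Box$ after their current modalities. Let $Q$ be the set of
shapes, so $|Q|=O(m^4)$. The initial shape is
$q_0=(\Diamond\psi_1,\Box\psi_2,d,d)$.

\begin{defi}[The game $\Gamma_c$]\label{def:game}
The players are Builder and Spoiler. A position is a pair $(q,z)$ of a shape
$q=(\xi_1,\xi_2,u_1,u_2)$ and a \emph{stock} $z\in[0,c]\cup\{*\}$. Its
\emph{budget} is $b(z):=2z$ if $z$ is a number, and $b(*):=c$. A round has two
steps.
\begin{enumerate}
\item Builder makes a \emph{move}. She allocates levels to the threads in one of
three ways:
\begin{itemize}
\item \emph{split}: any $e_1,e_2\in[0,c]$ with $e_1+e_2=b(z)$;
\item \emph{refill}: $e_\Diamond=c$ and $e_\Box=0$;
\item \emph{drop}, available if $b(z)\geq M$: $e_\Diamond=b(z)-M$, and thread
$\Box$ is discarded.
\end{itemize}
She also chooses an assignment $\alpha$ and, for each remaining thread $j$, a
resolution $r_j$ that is sound for $(\phi_j,\alpha)$, where $\phi_j$ is the
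argument of $\xi_j$. The \emph{demands} of the move are the triples $(j,\xi,p)$
such that $j$ remains and $(\xi,p)$ is an exit of $(\phi_j,r_j)$.

\item Spoiler \emph{answers} with two demands $(j_1,\xi_1',p_1)$ and
$(j_2,\xi_2',p_2)$ that have different modalities and satisfy $j_1\leq j_2$.
\begin{itemize}
\item If $j_1\neq j_2$, the round is \emph{parallel}. The next shape is
$(\xi_1',\xi_2',\min(u_1,p_1),\min(u_2,p_2))$. The next stock is $z$ after a
split and $*$ after a refill. We put $o:=\infty$.
\item If $j_1=j_2=j$, the round is a \emph{fork} of thread $j$. The next shape
is $(\xi_1',\xi_2',p_1,p_2)$ and the next stock is $e_j$. We put $o:=u_j$.
\end{itemize}
\end{enumerate}
The round \emph{emits} $o$, and its \emph{label} is $(o,p_1,p_2)$. Builder wins
an infinite play if $\liminf o$ is finite and even, or if $\liminf o=\infty$ and
both $\liminf p_1$ and $\liminf p_2$ are even.
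\end{defi}

Intuitively, the budget is the sum of the levels of the two threads. A
transition preserves this sum unless a level hits an end of $[0,c]$. Refills and
drops account for the two ways in which Builder can profit from that.

Builder's condition is a Streett condition of polynomial size. For each odd $k$,
it requires that if $o=k$ infinitely often, then $o<k$ infinitely often. For
each odd $k$ and each $j$, it requires that if $p_j=k$ infinitely often, then
infinitely often $p_j<k$ or $o\neq\infty$.

\begin{thm}[Correctness of Def.~\ref{def:game}]\label{thm:game}
Let $z$ be a stock and let $a_1,a_2\in[0,c]$ satisfy $a_1+a_2=b(z)$. Builder
wins $\Gamma_c$ from $(q_0,z)$ iff some state $s$ of some WGS satisfies
$\sem{\Diamond\psi_1}(s)\leq a_1$ and $\sem{\Box\psi_2}(s)\leq a_2$.
\end{thm}

\begin{cor}\label{cor:compat}
The pair $(\psi_1,\psi_2)$ is $c$-compatible iff Builder wins $\Gamma_c$ from
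$(q_0,*)$.
\end{cor}
\begin{proof}
Apply Thm.~\ref{thm:game} with $a_1=0$ and $a_2=c$. If $s$ is as in the theorem,
Eq.~\ref{eq:dia} and Eq.~\ref{eq:box} give a transition of weight $w\geq0$ to a
state $t$ with $\sem{\psi_1}(t)\leq\min(c,w)$ and
$\sem{\psi_2}(t)\leq\max(0,c-w)$. These two upper bounds sum to $c$. Conversely,
if $t$ witnesses compatibility, let $s$ be a new state with a single transition
to $t$, of weight $\sem{\psi_1}(t)$.
\end{proof}

\section{Deciding Equivalence}\label{sec:deciding}

In this section we prove the following theorems. All three concern closed
formulas, interpreted over all WGSs.

\begin{thm}[Complexity]\label{thm:complexity}
Deciding whether two formulas are equivalent is $\Sigma_2^p$-complete. So is
deciding whether they are $c$-equivalent, whether $c$ is fixed or is given in
binary.
\end{thm}

\begin{thm}[Sufficient bound]\label{thm:sufficient}
From two formulas of total length $m$ one can compute in polynomial time a
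number $B=2^{m^{O(1)}}$ with the following property: if the formulas are
$c$-equivalent for some $c\geq B$, then they are equivalent. No function
$B(m)=2^{o(m)}$ has this property for all formulas.
\end{thm}

\begin{thm}[Least credits]\label{thm:rational}
For every formula $\psi$ there is a rational $\rho(\psi)$ such that
$\lambda_c(\psi)=\rho(\psi)\,c+O(1)$, where the constant depends on $\psi$. The
numbers $\rho(\psi)$ are exactly the rationals between $0$ and $1$, inclusive.
\end{thm}

\subsection{Certificates for a Given Bound}\label{sec:certificates}

A strategy for Spoiler may treat each of the exponentially many stocks
differently. We show that he needs to consider only polynomially many
positions. Call a position an \emph{anchor} if its stock is $0$, $c$, or $*$.

\begin{defi}[Certificate]\label{def:cert}
Consider a finite directed multigraph. Each node $h$ carries a position
$(q(h),\ell(h))$ of $\Gamma_c$, and is called an anchor if that position is one.
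Each edge carries a label and is marked \emph{exact} or \emph{loose}. An edge
from $h$ to $h'$ \emph{covers} a round from $(q(h),\ell(h))$ to $(q',z')$ if
their labels agree, $q'=q(h')$, and one of the following holds:
\begin{itemize}
\item the edge is exact and $z'=\ell(h')$;
\item the edge is loose, and $z'$ and $\ell(h')$ are numbers with
$0<z'<\ell(h')$.
\end{itemize}
The graph is a \emph{certificate} for $\Gamma_c$ if it satisfies two conditions.
\begin{description}
\item[(C1)] For every node $h$ and every move of Builder at $(q(h),\ell(h))$,
Spoiler has an answer such that an edge leaving $h$ covers the resulting round.
\item[(C2)] If an infinite path visits anchors infinitely often, or uses only
finitely many loose edges, then its label sequence wins for Spoiler.
\end{description}
\end{defi}

On a loose edge, Spoiler pretends that Builder has a larger stock than she
really has. Condition (C2) disregards the paths on which he does so infinitely
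often while eventually avoiding the anchors. The next lemma shows that these
paths cannot arise.

\begin{lem}\label{lem:sound}
Spoiler wins from every position carried by a node of a certificate.
\end{lem}
\begin{proof}
Spoiler maintains a node $h$ such that the actual position is $(q(h),z)$, where
either $z=\ell(h)=*$, or both are numbers and $z\leq\ell(h)$. The \emph{gap} $k$
is $0$ in the first case and $\ell(h)-z$ in the second. Thus
$b(\ell(h))=b(z)+2k$.

He lifts each move of Builder to a move at $(q(h),\ell(h))$ with the same
assignment and resolutions. A refill is lifted to a refill. A drop is lifted to
a drop, whose level is then larger by $2k$. A split $(e_1,e_2)$ is lifted to a
split $(e_1',e_2')$ with $\min(c,e_j+k)\leq e_j'\leq c$. Such a split exists,
since the two lower limits sum to at most $b(\ell(h))\leq2c$.

The two moves have the same demands. Spoiler gives the answer that (C1) provides
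for the lifted move, and follows the covering edge to a node $h'$. Let $z^+$ and
$z'$ be the stocks after the actual round and the lifted round. Either both are
$*$, and then $\ell(h')=*$, or $z^+\leq z'\leq\ell(h')$. So the invariant is
preserved, Spoiler is never stuck, and the play has the labels of the path that
he follows.

Suppose that $h'$ is not an anchor. Then $0<z'<c$, so the move was not a refill.
In a parallel round after a split, $z'=z^++k$. In a fork after a split,
$z'=e_j'<c$, and hence $z'\geq e_j+k=z^++k$. After a drop, $z'=z^++2k$. In all
cases the new gap is at least $k$, and it exceeds $k$ if the edge is loose. The
gap is at most $c$. Therefore, if the path visits anchors only finitely often,
it uses only finitely many loose edges. By (C2), Spoiler wins.
\end{proof}

Let $N:=3|Q|+(3|Q|+1)(d+2)|Q|$. This number is $O(m^9)$ and does not depend on
$c$.

\begin{lem}\label{lem:complete}
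If Spoiler wins $\Gamma_c$ from a position $\pi$, then there is a certificate
with at most $N$ nodes, one of which carries $\pi$.
\end{lem}
\begin{proof}
Let $\tau$ be a positional strategy that wins for Spoiler from his entire
winning region $W$. A \emph{$\tau$-path} is a sequence of consecutive rounds
that starts in $W$ and is consistent with $\tau$. It stays in $W$, and if it is
infinite, Spoiler wins it.

The \emph{sources} are $\pi$ and the anchors in $W$. An \emph{inner path} is a
finite, possibly empty, $\tau$-path that starts at a source, ends at a
non-anchor, and contains no anchor except possibly its first position. Its
\emph{summary} consists of its first position, the least value it emits
($\infty$ for the empty path), and its last shape.

The nodes of the certificate are the anchors in $W$ and the summaries of inner
paths. There are at most $N$ of them. We attach a $\tau$-path $P(h)$ to each
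node $h$. For an anchor, $P(h)$ is the empty path at that anchor. For a summary,
$P(h)$ is an inner path with that summary whose last stock is \emph{as large as
possible}. The node $h$ carries the last position of $P(h)$. A parallel round
either keeps the stock or turns it into $*$. Hence, if $\pi$ is not an anchor,
the summary of the empty path at $\pi$ carries $\pi$.

For each node $h$ and each round consistent with $\tau$ from $(q(h),\ell(h))$ to
a position $(q',z')$, we add an edge from $h$ with the label of the round. If
$(q',z')$ is an anchor, the edge is exact and leads to that anchor. Otherwise,
$P(h)$ followed by the round is an inner path, and the edge leads to its summary
$h'$. In this case $0<z'\leq\ell(h')$, and we mark the edge exact or loose
according to whether equality holds. This ensures (C1).

We turn to (C2). If a path uses finitely many loose edges, the positions along
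one of its suffixes form a $\tau$-path with the same labels. So Spoiler wins it.

Now consider a path that visits anchors infinitely often. From its first anchor
on, cut it into segments between consecutive anchors. Take a segment from $x$ to
$y$ whose last edge leaves the node $h$. By induction along the segment, $P(h)$
starts at $x$, and its least emitted value is that of the part of the segment
before the last edge. Thus, $P(h)$ followed by a round that induces the last
edge is a nonempty $\tau$-path from $x$ to $y$, with the same least emitted
value as the segment. Concatenating these paths gives an infinite $\tau$-path
with the same $\liminf o$ as the original path.

If this $\liminf$ is finite, it is odd, and Spoiler wins the original path too.
Otherwise, the original path eventually has only parallel rounds. A parallel
round from an anchor leads to an anchor, so eventually all its edges are exact.
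This is the case that we have already treated.
\end{proof}

\begin{cor}\label{cor:sigma}
Given $\psi_1$, $\psi_2$, and $c$ in binary, deciding whether $(\psi_1,\psi_2)$
is not $c$-compatible is in $\Sigma_2^p$.
\end{cor}
\begin{proof}
By Cor.~\ref{cor:compat}, Lem.~\ref{lem:sound}, and Lem.~\ref{lem:complete}, it
suffices to guess and verify a certificate with at most $N$ nodes, one of which
carries $(q_0,*)$. Without duplicate edges, it has polynomial size. A move of
Builder has polynomial size, can be checked in polynomial time, and admits
polynomially many answers. So (C1) is in coNP. A path violates (C2) iff it
satisfies Builder's Streett condition together with one more Streett
requirement: if loose edges occur infinitely often, then so do anchors. So (C2)
can be checked in polynomial time.
\end{proof}

\subsection{A Sufficient Bound}\label{sec:sufficient}

We prove one transfer lemma for each player. A win for Builder transfers to all
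sufficiently large bounds. A win for Spoiler at a large bound transfers to
infinitely many bounds.

\begin{lem}\label{lem:stretch}
Let $M'=c'+1\geq M^2$, and write $M'=kM+r$ with $0\leq r<M$. Define $g(*)=*$,
$g(0)=0$, and $g(e)=ke+r$ for $e\in[1,M]$. If Builder wins $\Gamma_c$ from
$(q,z)$, then she wins $\Gamma_{c'}$ from $(q,g(z))$.
\end{lem}
\begin{proof}
The function $g$ is increasing and $g(M)=M'$, so $g$ maps $[0,c]$ into $[0,c']$.
For $x,y\in[0,M]$ and $e\in[0,c]$, it has two further properties.
\begin{enumerate}
\item If $x+y=2e$, then $g(x)+g(y)\leq2g(e)$.
\item If $x+y=c$, then $g(x)+g(y)\leq kc+2r=M'-k+r\leq c'$, because $k\geq M>r$.
\end{enumerate}
Builder simulates a winning strategy for $\Gamma_c$, copying its assignments and
resolutions. She maintains that the simulated stock $z$ and the actual stock
$z'$ are both $*$, or are numbers with $z'\geq g(z)$.

She copies a refill by a refill. She copies a split $(e_1,e_2)$ by a split whose
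levels are at least $g(e_1)$ and $g(e_2)$, which exists by (1) and (2). She
copies a drop by a drop. In that case $z$ is a number, and (1) gives
$2z'-M'\geq2g(z)-g(M)\geq g(2z-M)\geq0$. In all three cases, each actual level
is at least the image under $g$ of the simulated level. So every answer
preserves the invariant, and the two plays have the same labels.
\end{proof}

Consider a certificate for $\Gamma_c$. Regard $c$ and the stocks $\ell(h)\neq*$
as unknowns. Let $A$ be the set of terms consisting of $0$ and these unknowns,
and let
\[
T:=A\cup\{\,b(\ell(h))-a\mid h\text{ is a node and }a\in A\,\}.
\]
The \emph{type} of the certificate is the system of linear constraints that
records, for all $t,t'\in T$, whether $t-t'$ is at most $-2$, equal to $-1$,
equal to $0$, equal to $1$, or at least $2$. Its coefficients and constants have
absolute value at most $3$. It implies $c\geq0$ and $0\leq\ell(h)\leq c$.

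\begin{lem}\label{lem:type}
Let $(c',\ell')$ be an integer solution of the type of a certificate. Replacing
the numerical stocks $\ell(h)$ by $\ell'(h)$ yields a certificate for
$\Gamma_{c'}$.
\end{lem}
\begin{proof}
The type determines which nodes are anchors, so (C2) is preserved.

For (C1), fix a node $h$ and let $b$ be the term $b(\ell(h))$. Demands, labels,
and next shapes do not depend on the numerical levels. The next stock is $*$,
$\ell(h)$, or an allocated level. Whether an edge covers a round therefore
depends on the numbers only through the order on $A$ and the comparisons of the
allocated levels with the members of $A$. The same holds for the legality of an
allocation. So it suffices to match each allocation under $(c',\ell')$ with an
allocation of the same kind under $(c,\ell)$ that has the same comparisons.

For a refill, this is immediate. For a drop, the level is $(b-c)-1$ with
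$b-c\in T$, so the type determines the comparisons. For a split, the comparisons
of $e_1$ and $e_2=b-e_1$ with $A$ are determined by those of $e_1$ with $T$. The
type determines the order on $T$, and whether an integer lies strictly between
two neighbors in that order. Hence the same comparisons with $T$ are realized by
integers under both solutions.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sufficient}]
Let $B:=(N+1)!\,3^{N+1}+1$. We show that if $(\psi_1,\psi_2)$ is not
$c$-compatible for some $c\geq B$, then it is not compatible w.r.t.\ any bound.

By Cor.~\ref{cor:compat} and Lem.~\ref{lem:complete}, some certificate for
$\Gamma_c$ with at most $N$ nodes carries $(q_0,*)$. Its type defines a rational
polyhedron in the non-negative orthant of dimension at most $N+1$. By Cramer's
rule, all coordinates of its vertices are smaller than $B$. Since $c\geq B$, the
recession cone of the polyhedron contains an integer vector with a positive
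$c$-coordinate. Add multiples of this vector to $(c,\ell)$. By
Lem.~\ref{lem:type} and Lem.~\ref{lem:sound}, Spoiler wins from $(q_0,*)$ for
arbitrarily large bounds. By Lem.~\ref{lem:stretch}, Builder wins from $(q_0,*)$
for no bound.

For formulas $\phi$ and $\psi$, apply this to $(\phi,\neg\psi)$ and
$(\psi,\neg\phi)$, and take the larger $B$. The last claim of the theorem follows
from Cor.~\ref{cor:exp}, as $\Half_1^k\top$ has length $O(k)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rational}]
Let $\kappa_c:=\lambda_c(\Half_0\psi)=\lceil\lambda_c(\psi)/2\rceil$, and
consider the game for $(\top,\psi)$. By Thm.~\ref{thm:game} with $a_1=a_2=z$,
Spoiler wins $\Gamma_c$ from $(q_0,z)$ iff $z<\kappa_c$.

Apart from the numerical stocks and duplicate edges, there are finitely many
graphs as in Def.~\ref{def:cert} with at most $N$ nodes, and each has finitely
many possible types. By Lem.~\ref{lem:sound}, Lem.~\ref{lem:complete}, and
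Lem.~\ref{lem:type}, the set $\{(c,z)\mid0\leq z<\kappa_c\}$ is thus a finite
union of projections of sets of integer solutions of linear systems. So
$c\mapsto\kappa_c$ is definable in Presburger arithmetic, and its graph is
semilinear~\cite{GS66}. Consequently, on each residue class modulo some number,
it is eventually affine with a rational slope.

For $c\geq1$ we have $\kappa_c\leq c$, so Builder wins $\Gamma_c$ from
$(q_0,\kappa_c)$. Lem.~\ref{lem:stretch} gives
$\kappa_{c'}\leq\kappa_cM'/M+M$ for all large $c'$. Hence
$\limsup_{c'}\kappa_{c'}/(c'+1)\leq\kappa_c/(c+1)$ for every $c\geq1$. So
$\kappa_c/(c+1)$ converges, and all the slopes coincide. Twice this slope is
$\rho(\psi)$, and clearly $0\leq\rho(\psi)\leq1$.

By Prop.~\ref{prop:half}, $\rho(\Half_i\phi)=(i+\rho(\phi))/2$. For a binary word
$v=i_1\cdots i_k$, write $\Half_v$ for $\Half_{i_1}\cdots\Half_{i_k}$. Take a
rational with binary expansion $0.uv^\omega$, where $v$ is nonempty. The formula
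$\chi=\nu X(\Half_vX)$ is equivalent to $\Half_v\chi$, which forces
$\rho(\chi)=0.v^\omega$. Therefore $\rho(\Half_u\chi)=0.uv^\omega$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{proof}[Proof of Thm.~\ref{thm:complexity}]
Cor.~\ref{cor:sigma} places $c$-equivalence in $\Sigma_2^p$. By
Thm.~\ref{thm:sufficient}, equivalence is $B$-equivalence, so it is in
$\Sigma_2^p$ as well.

For hardness, take a sentence $\forall x_1\dots x_n\exists\bar y\,\beta$ with
$n\geq1$, where $\beta$ is propositional and in negation normal form. Let $l$
range over the $2n$ literals on $x_1,\dots,x_n$, and let $v$ and $v_l$ be fresh
Boolean variables. Define
\begin{align*}
\psi_1&:=\nu X_{x_1}\mu X_{\neg x_1}\cdots\nu X_{x_n}\mu X_{\neg x_n}
\Big(\beta\wedge\bigwedge_l\big(l\vee\Diamond((v\wedge v_l)\vee(\neg v\wedge X_l))\big)\Big),\\
\psi_2&:=\nu Y_{\neg x_1}\mu Y_{x_1}\cdots\nu Y_{\neg x_n}\mu Y_{x_n}
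\Big(\beta\wedge\bigwedge_l\big(l\vee\Box((v\wedge\neg v_l)\vee(\neg v\wedge Y_l))\big)\Big).
\end{align*}
We claim that for every $c$, the pair $(\psi_1,\psi_2)$ is $c$-compatible iff the
sentence is true. The sentence is then false iff $\psi_1\wedge\neg\psi_2$ and
$\psi_1$ are $c$-equivalent, which proves all the hardness claims.

Suppose that the sentence is true. We build a WGS whose weights are all $0$. For
each assignment to $\bar x$, take a node that extends it, satisfies $\beta$, and
falsifies $v$. Its inputs are the literals $l_2$ that are false in it. The input
$l_2$ has one reply for each false literal $l_1$. If $l_1=l_2$, the reply leads
to the node in which the variable of this literal is flipped. Otherwise, it
leads to a node without inputs that satisfies
$v\wedge v_{l_1}\wedge\neg v_{l_2}$.

At the conjunct of a false literal $l$, Verifier chooses the reply $l$ in the
game for $\psi_1$, and the input $l$ in the game for $\psi_2$. This wins all
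finite plays. In an infinite play, each $x_i$ that is flipped infinitely often
is flipped in both directions. So the outermost relational variable that occurs
infinitely often is bound by $\nu$. Hence both formulas have value $0$ at the
nodes of the first kind.

Now suppose that an assignment $\bar x^*$ has no extension that satisfies
$\beta$, and that Verifier wins from $(s,\psi_1,a_1)$ and $(s,\psi_2,a_2)$ with
$a_1+a_2\leq c$. Refuter plays against her two winning strategies
simultaneously. The common current state satisfies $\beta$, so it falsifies a
literal $l$ that is true in $\bar x^*$. He chooses the conjunct of $l$ in both
games, and Verifier must choose the modal disjuncts. He copies her input from
the second game to the first, and her reply from the first game to the second.
This is legal, since the weight $w$ of the reply satisfies
$a_2-w\leq a_1+a_2\leq c$. The new levels again sum to at most $c$.

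The new state cannot satisfy both $v_l$ and $\neg v_l$, so it falsifies $v$. The
plays therefore continue through $X_l$ and $Y_l$, and Refuter repeats. Let $i$
be least such that he chooses a literal on $x_i$ infinitely often. He only ever
chooses one literal $l$ on $x_i$, and one of $X_l$ and $Y_l$ is bound by $\mu$.
Verifier loses the corresponding play, a contradiction.
\end{proof}

\section{Equivalence Over Deterministic Structures}\label{sec:det}

A WGS is \emph{deterministic} if every state has exactly one legal input, and
this input has exactly one reply. In such a structure, any number of subformulas
must cross the same transition. This destroys decidability.

\begin{thm}\label{thm:undecidable}
It is undecidable whether a closed formula has the same value as $\bot$ at all
states of all deterministic WGSs, w.r.t.\ all bounds.
\end{thm}

We devote this section to the proof. A state of a deterministic WGS determines a
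sequence of states $s_0s_1\ldots$, where the transition from $s_i$ has weight
$w_i$. Write $\chi(i)$ for $\sem\chi(s_i)$, and put
$I(\chi):=\chi\wedge\neg\chi$. The following facts are immediate from the
semantics.
\begin{description}
\item[(F1)] If $(\Diamond\chi)(i)$ is finite, then so is $\chi(i+1)$.
\item[(F2)] $I(\chi)(i)$ is finite iff $\chi(i)\in[1,c]$.
\item[(F3)] If $\chi(i+1)\in[1,c]$, then
$(\Diamond\chi)(i)=\clip(\chi(i+1)-w_i)$ and
$(\Box\chi)(i)=\clip(\chi(i+1)+w_i)$.
\item[(F4)] $(\Box\bot)(i)$ is finite iff $w_i<0$.
\end{description}

\begin{proof}[Proof of Thm.~\ref{thm:undecidable}]
We reduce from Post's correspondence problem~\cite{Pos46}. Let
$(U_a,V_a)_{a\in\Sigma}$ be pairs of nonempty words over $\{1,2\}$. Let
$\langle U\rangle$ be the number that $U$ denotes in base $3$; this map is
injective. Let $K$ be the largest of the numbers $3^{|U_a|}$ and $3^{|V_a|}$. We
use a Boolean variable for each \emph{letter} $a\in\Sigma\cup\{\#\}$.

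\smallskip\noindent\textbf{Step 1: Storing numbers in weights.}
Put $L:=3K+2$. Divide the transitions into consecutive \emph{pairs}, and the
pairs into \emph{blocks} of $L$ pairs. The \emph{datum} of a pair is its first
weight. The first two data of a block are \emph{auxiliary}. They are followed by
$K$ copies of a number $t$, then $K$ copies of $x$, and $K$ copies of $y$. A
\emph{window} consists of two consecutive blocks. Primes refer to the first
copies in its second block.

Each letter has a system of equations on the data of a window. Every system says
that the copies in the first block agree, and that $t'=t$. In addition, it says
\begin{align*}
x'&=3^{|U_a|}x-\langle U_a\rangle t,\qquad y'=3^{|V_a|}y-\langle V_a\rangle t
&&\text{for }a\in\Sigma,\\
x&=y,\qquad x'=y'=0&&\text{for }\#.
\end{align*}
Using the copies, we write each equation as the vanishing of a linear form with
coefficients in $\{-1,0,1\}$. Encode the form by a sign vector
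$\epsilon\in\{+,-\}^{4L}$ that has $(+,-)$, $(-,+)$, or $(+,+)$ on a pair whose
coefficient is $1$, $-1$, or $0$, respectively. Let $S_a$ consist of the vectors
that encode the equations of $a$, their negatives, and all sign vectors that are
constant on each pair. The weight vector $\bar w$ of a window satisfies
$\epsilon\cdot\bar w=0$ for all $\epsilon\in S_a$ iff the weights of each pair
sum to $0$ and the data satisfy the equations of $a$.

\smallskip\noindent\textbf{Step 2: The formula.}
Let $[\epsilon]$ be the string of modalities obtained from $\epsilon$ by writing
$\Box$ for $+$ and $\Diamond$ for $-$. Let $\epsilon_{>j}$ be $\epsilon$ without
its first $j$ entries. With $a$ ranging over all letters, define
\begin{align*}
E&:=\nu X\Big(\Diamond\Box\Diamond\top\wedge
\bigwedge_a\big(\neg a\vee\bigwedge_{\epsilon\in S_a}[\epsilon]X\big)\Big),\\
\gamma&:=\Big(\bigvee_aa\Big)\wedge\Diamond^5\Box\bot\wedge
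\bigwedge_a\Big(\neg a\vee\bigwedge_{\epsilon\in S_a}\bigwedge_{j=0}^{4L}
\Diamond^jI([\epsilon_{>j}]E)\Big),\\
\Psi&:=\nu Z\,\mu Y\Big(\gamma\wedge\big((\#\wedge\Diamond^{2L}(\neg\#\wedge Z))
\vee(\neg\#\wedge\Diamond^{2L}Y)\big)\Big).
\end{align*}
We show that $\Psi$ has a finite value in some deterministic WGS, w.r.t.\ some
bound, iff the instance has a solution.

\smallskip\noindent\textbf{Step 3: From a finite value to a solution.}
Suppose that $\Psi(0)$ is finite. By Lem.~\ref{lem:eval}, $\gamma$ is finite at
the start of every block, and $\#$ holds at the start of infinitely many blocks,
no two of them adjacent. Let $a_n$ be a letter that holds at the start of block
$n$, chosen to be $\#$ if possible. Let $E_n$ be the value of $E$ there, and let
$\bar w_n$ be the weights of the window that starts there.

Take $\epsilon\in S_{a_n}$. By (F1) and (F2), each formula $[\epsilon_{>j}]E$ has
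a value in $[1,c]$ at offset $j$ of the window. So no clipping takes place in
(F3), and $[\epsilon]E$ has value $E_{n+2}+\epsilon\cdot\bar w_n$ at the start of
the window. Since $E$ is a fixed point and $S_{a_n}=-S_{a_n}$, we get
\[
E_n\geq E_{n+2}+\max_{\epsilon\in S_{a_n}}|\epsilon\cdot\bar w_n| .
\]
All $E_n$ lie in $[0,M]$, so the maximum is $0$ for all large $n$. From some
block on, therefore, the weights of each pair sum to $0$ and all the equations
hold. The sixth transition of such a block has weight $-t$, so $t>0$ by (F1) and
(F4).

Take two consecutive occurrences of $\#$ beyond this point, and let
$b_1\cdots b_k$ be the nonempty word between them. At the second occurrence,
$x=-t\langle U_{b_1}\cdots U_{b_k}\rangle$,
$y=-t\langle V_{b_1}\cdots V_{b_k}\rangle$, and $x=y$. So the word is a solution.

\smallskip\noindent\textbf{Step 4: From a solution to a finite value.}
Given a solution $b_1\cdots b_k$, form a cycle of $k+1$ blocks at whose starts
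exactly the letters $b_1,\dots,b_k,\#$ hold, respectively. Put $t=1$, put
$x=y=0$ in the first block, and continue according to the equations. Then
$x,y\leq0$ throughout. Let the weights of each pair sum to $0$. Let $P$ bound the
sum of the absolute values of the non-auxiliary weights in any window. Put
$R:=P+2$, let both auxiliary data be $-R$, and take $c:=10R$.

At the start of a block, $\Diamond\Box\Diamond\top$ has value $3R$. Let $a$ be
the letter of the block and let $\epsilon\in S_a$. Then
$\epsilon\cdot\bar w=0$. As $\epsilon$ is constant on auxiliary pairs, every
suffix of this sum has absolute value at most $R+P$. Consider the function that
is $3R$ at the starts of blocks and $M$ elsewhere. By (F3), the body of $E$ does
not increase it. Since $\nu$ denotes the numerically least fixed point, $E$ has
value $3R$ at the starts of blocks. Consequently, $[\epsilon_{>j}]E$ has a value
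in $[R+2,5R]$ at offset $j$, and $I([\epsilon_{>j}]E)$ has value at most $c-1-R$
there.

Let Verifier start a block at level $c-1$. All data lie in $[-R,1]$. So along
$\Diamond$-moves her level stays in $[c-1-R,c]$, and it returns to $c-1$ after
each pair. At offset $5$ it is $c$ and the next weight is $-1$, so she wins at
$\Box\bot$. Hence she wins at $\gamma$. Since $\#$ recurs and never holds at two
adjacent blocks, she also wins at $\Psi$. Thus $\Psi(0)\leq c-1$.
\end{proof}

\section{Conclusion}

We have shown that the laws of energy $\mu$-calculus can be decided. Over all
WGSs, equivalence of closed formulas is $\Sigma_2^p$-complete
(Thm.~\ref{thm:complexity}), and one bound with polynomially many bits stands
for all bounds (Thm.~\ref{thm:sufficient}). This holds although the two
modalities together express every rational fraction of the bound, up to an
additive constant (Thm.~\ref{thm:rational}). Decidability depends on the
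structures being allowed to branch (Thm.~\ref{thm:undecidable}).

\subsection*{Future Work}
We leave open the decidability of equivalence over structures in which exactly
one player has choices, and over structures whose weights are all non-positive.
It would also be interesting to turn the certificates of Def.~\ref{def:cert}
into a complete proof system.

\appendix

\section{Proof of Thm.~\ref{thm:game}}\label{app:game}

\subsection{From a Structure to a Strategy for Builder}

Let $s$ be a state as in the theorem, and let $\sigma$ be Verifier's positional
strategy from Lem.~\ref{lem:eval}. At a position $((\xi_1,\xi_2,u_1,u_2),z)$,
Builder maintains one finite evaluation play for each thread. Both plays start
in Verifier's winning region and are consistent with $\sigma$. They end in
positions $(s,\xi_1,a_1)$ and $(s,\xi_2,a_2)$ that have a common state and satisfy
$a_1+a_2\leq b(z)$. Initially, each play consists of a single position.

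In the play of thread $\Box$, the strategy $\sigma$ chooses an input. Let Refuter
choose this input in the play of thread $\Diamond$. There, $\sigma$ chooses a
reply $t$ of weight $w\geq-a_\Diamond$. Put $a'_\Diamond=\min(c,a_\Diamond+w)$ and
$a'_\Box=\max(0,a_\Box-w)$. Builder allocates as follows.
\begin{itemize}
\item If $a_\Box-w\geq M$, then $0\leq a_\Diamond+w\leq b(z)-M$. She drops.
\item If $a_\Box-w\leq0$, she refills.
\item Otherwise, $a_1',a_2'\in[0,c]$ and $a_1'+a_2'\leq b(z)\leq2c$. She chooses
a split with $e_j\geq a_j'$ for both $j$.
\end{itemize}
In each case, for every remaining thread $j$, we have $a_j'\leq e_j$, and the
play of $j$ extends legally to $(t,\phi_j,a_j')$.

Builder chooses the assignment of $t$. She lets $r_j$ agree with the choices of
$\sigma$ at state $t$ and level $a_j'$. This resolution is sound, because
$\sigma$ is winning. Each demand $(j,\xi,p)$ yields an extension of the play of
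$j$ that is consistent with $\sigma$, ends in $(t,\xi,a_j')$, and has least
priority $p$ in its added part. Builder keeps the extensions for the two demands
that Spoiler chooses. The new budget is $e_1+e_2$ in a parallel round and $2e_j$
in a fork of $j$. So the invariant is preserved, and Builder is never stuck.

Consider an infinite play of $\Gamma_c$. If it has finitely many forks, then
eventually the play of each thread $j$ is extended in every round by a part with
least priority $p_j$. The limit is consistent with $\sigma$, so $\liminf p_j$ is
even.

Otherwise, consider at each fork the play of the forked thread, as it stands
before that round. Each of these plays extends the previous one, and the least
priority in the added part is the value emitted at the later fork. The limit is
consistent with $\sigma$, so $\liminf o$ is even. In both cases Builder wins.

\subsection{From a Strategy for Builder to a Structure}

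Fix a finite-memory strategy that wins for Builder from $(q_0,z)$. The nodes of
our structure are the pairs of a position and a memory state that are reachable
under this strategy. Each node $n$ determines a move of Builder.

We first choose weights. Suppose that $a_\Diamond,a_\Box\in[0,c]$ sum to the
budget of $n$. Define the \emph{entry weight} of $n$ for these levels as $w:=c$
if the move at $n$ is a refill, and as $w:=e_\Diamond-a_\Diamond$ otherwise. In
all cases, $a_\Diamond+w\geq0$ and $\min(c,a_\Diamond+w)=e_\Diamond$. For a split
or a refill, $\max(0,a_\Box-w)=e_\Box$. For a drop, $a_\Box-w=M$, so Refuter
cannot take a transition of weight $w$ from a $\Box$-formula at level $a_\Box$.

A node $n$ gets the assignment of its move. Its inputs are the $\Box$-demands of
its move. For each $\Diamond$-demand $x$, the input $y$ has one reply. This reply
leads to the node $n'$ that is reached when Spoiler answers with $x$ and $y$, in
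some fixed admissible order. The levels that the move at $n$ allocates to the
threads of $x$ and of $y$ sum to the budget of $n'$. The weight of the reply is
the entry weight of $n'$ for these two levels. Finally, we add a root $s$ with
one input and one reply. This reply leads to the initial node, with its entry
weight for $a_\Diamond=a_1$ and $a_\Box=a_2$.

We describe a strategy for Verifier from $(s,\Diamond\psi_1,a_1)$ and from
$(s,\Box\psi_2,a_2)$. It maintains that whenever the play enters a node, it does
so at the formula $\phi_j$ and the level $e_j$ of a remaining thread $j$ of that
node. Verifier then follows $r_j$. If the play never reaches a modal formula, she
wins, because $r_j$ is sound. Otherwise, the walk through the subformulas
determines a demand. If it is a $\Box$-demand $y$, she chooses the input $y$. If
it is a $\Diamond$-demand $x$, she responds to any input with the reply for $x$.
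By the choice of the entry weights, her moves are legal and preserve the
invariant.

It remains to consider an evaluation play that crosses infinitely many
transitions. Its nodes describe a play of $\Gamma_c$ that is consistent with
Builder's strategy. In each round, the demand used by the evaluation play is one
of the two demands in Spoiler's answer.

If there are finitely many forks, the evaluation play eventually stays on one
thread $j$. Its least recurring priority is then $\liminf p_j$. Otherwise, it is
on the forked thread at every fork. Each fork after the first then emits the
least priority that the evaluation play has seen since the preceding fork, so its
least recurring priority is $\liminf o$. Builder wins the play of $\Gamma_c$, so
in both cases this priority is even. By Lem.~\ref{lem:eval},
$\sem{\Diamond\psi_1}(s)\leq a_1$ and $\sem{\Box\psi_2}(s)\leq a_2$.\qed

\end{document}
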